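# Inductive Inference and Existential Definability in O-minimal Expansions of the Real Field by Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R$ be an o-minimal expansion of the ordered field of reals by total continuous functions. We prove that every definable open set of $\mathcal R$ is defined by an existential formula with parameters. Every definable set is therefore a Boolean combination of sets so defined. Nothing is assumed about differentiability or rates of growth. We deduce that a single oracle machine, given the complete theory of such a structure in a countable language naming its definable reals, detects every first-order hypothesis about $n$ unknown quantities with at most $n$ changes of mind.

## 1 Introduction

Call a hypothesis *detectable* under a background theory if some scientist, shown the atomic facts of any countable model of the theory one at a time, eventually settles on its truth-value. Osherson, Stob & Weinstein (1989) constructed one oracle machine that detects every detectable hypothesis. They also proved that detectability requires the hypothesis, and likewise its negation, to follow whenever true from the theory and a true existential-universal sentence.

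The reach of their machine thus depends on how much quantifier alternation a background theory can remove. The matter is pressing for theories of real magnitudes, since ordinary statements about convergence or stability have three or more blocks of quantifiers. Model-complete theories make every hypothesis detectable, as those authors observe. But model-completeness depends on the choice of primitives, and its proofs use special properties of the functions concerned.

The present paper shows that, over the real field, two qualitative assumptions suffice. If the primitives are total continuous functions and the structure is o-minimal, then every definable open set is existentially definable with parameters. All quantifier alternation then reduces to Boolean combination of existential formulas. Given the complete theory, with names for the definable reals, a scientist need change its mind no more often than there are unknown quantities in the hypothesis.

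The closest earlier results are the theorems of the complement. Model-completeness was proved by Gabrielov (1996) for algebras of restricted analytic functions closed under differentiation, by Wilkie (1996) for restricted Pfaffian chains and for the exponential, and by Rolin, Speissegger & Wilkie (2003) for quasianalytic classes (see also Miller, 2010). For unrestricted smooth functions, Wilkie (1999), following Charbonnel (1991), obtained the definable sets by iterating projection and topological closure. Karpinski & Macintyre (1999) relaxed his smoothness condition. Lion & Speissegger (2010) proved a model-completeness theorem for Pfaffian closures in the richer language of nested Rolle leaves. A reduction of quantifiers that holds whatever the language is known for trivial strongly minimal theories, after naming constants (Goncharov et al., 2003). We know of no published reduction to Boolean combinations of existential formulas under our hypotheses, even for unrestricted Pfaffian functions.

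From Wilkie (1999) we take the idea of trapping a graph in a small set and recovering it by counting points on fibres. The reading of open sets as verifiable hypotheses is developed in Kelly (1996). The link between changes of mind and Boolean combinations is due to Putnam (1965).

We do not claim model-completeness, that is, that closed sets are also existential. Nor do we bound the length of the existential formulas, or treat o-minimal theories that have no model on the reals.

Section 2 fixes the paradigm. Section 3 states the theorems and reduces them to two lemmas, which are proved in Sections 4 through 6. The argument has three steps. First, an existential formula can confine the value of a suitable function to a few short intervals, and this property survives a form of existential quantification. Second, existential formulas capture every definable rate of growth, so the property survives limits as well. Third, counting singles out the interval that holds the true value.

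## 2 Paradigm

We use the paradigm of Osherson, Stob & Weinstein (1989). Fix a countable, effectively presented first-order language. A *basic* formula is an atomic formula or a negated one. An *environment* for a countable structure $\mathcal S$ is an $\omega$-sequence listing the basic formulas true in $\mathcal S$ under some assignment of the variables onto $|\mathcal S|$. The first $m$ entries of environment $e$ form $\bar e_m$. A *scientist* maps pairs consisting of a sentence and a finite sequence of basic formulas into $\{t,f\}$. The class of countable models of $T$ is $\mathrm{MOD}_C(T)$.

(1) DEFINITION: Scientist $\Psi$ *detects $\theta$ in $\mathrm{MOD}_C(T)$ with at most $n$ changes of mind* just in case, for every $\mathcal S\in\mathrm{MOD}_C(T)$ and every environment $e$ for $\mathcal S$:

(a) $\Psi(\theta,\bar e_m)$ is the truth-value of $\theta$ in $\mathcal S$ for cofinitely many $m$; and

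(b) $\Psi(\theta,\bar e_m)\neq\Psi(\theta,\bar e_{m+1})$ for at most $n$ values of $m$.

(2) DEFINITION: A *world* is an expansion $\mathcal R$ of $(\mathbb R,<,+,-,\cdot,0,1)$ by constants and total continuous functions that is o-minimal: each subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. A world is *named* if its language is countable and each real definable without parameters is denoted by a constant.

Any world in a countable language becomes named upon adding countably many constants. The background theory will be the complete theory of a named world. Hypotheses may contain further constants $c_1,c_2,\ldots$, called *unknowns*, about which the theory is silent.

(3) EXAMPLE: The real field with any family of total Pfaffian functions is a world (Wilkie, 1999).

(4) EXAMPLE: Any family of total continuous functions definable in one o-minimal expansion of the real field gives a world. The family need not contain derivatives of its members. For instance, $\Gamma(e^x)$ and $\zeta(1+e^x)$ together give a world, by Rolin, Servi & Speissegger (2024). A transexponential o-minimal structure has recently been announced (arXiv:2612.33644), so we cannot take worlds to be exponentially bounded.

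From now on "definable" and "existential" allow real parameters unless the contrary is stated. We write $|x|$ for the maximum norm, $X_x$ for the fibre of $X$ over $x$, and $\lambda$ for Lebesgue measure on $\mathbb R$. We put $d_A(x)=\min(1,\mathrm{dist}(x,A))$ and $d_\emptyset=1$.

The following standard facts are used freely (van den Dries, 1998): the monotonicity theorem, $C^1$ cell decomposition, definable choice, the fibre formula for dimension, and the inequality $\dim(\mathrm{cl}\,X\setminus X)<\dim X$ for nonempty definable $X$. In a definable family of subsets of $\mathbb R$ the number of components is bounded, so their length is a definable function of the parameters. Likewise, in a definable family of unary functions the number of monotone $C^1$ pieces is bounded. We also use the theorem of Wilkie (2005) that, in an o-minimal expansion of a real closed field, every bounded definable open set is a finite union of open cells.

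## 3 A universal scientist for o-minimal worlds

(5) THEOREM: There is an oracle machine $M$ with the following property. Let $T$ be the complete theory of a named world, and let $\theta$ be any sentence in the language of $T$ together with $n$ unknowns. Then $M^T$ detects $\theta$ in $\mathrm{MOD}_C(T)$ with at most $n$ changes of mind.

Theorem (5) rests on the following, which is our principal result.

(6) THEOREM: In every world, every definable open subset of $\mathbb R^n$ is defined by an existential formula with parameters.

(7) COROLLARY: In every world, every definable set is a Boolean combination of existential sets. In the complete theory of a named world, every formula is equivalent to a Boolean combination of existential formulas.

PROOF: A cell is locally closed, so it is a difference of two definable open sets. This gives the first claim. If a set is definable without parameters, then so is the set of parameters for which a given Boolean combination defines it. By definable choice the latter set, if nonempty, contains a tuple of named reals. ■

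PROOF OF THEOREM (5) FROM THEOREM (6): If $n=0$, the machine asks its oracle about $\theta$. Otherwise let $\theta=\varphi(\bar c)$. Let $X^t\subseteq\mathbb R^n$ be the set defined by $\varphi$, and let $X^f$ be its complement. Put $F_0=\mathbb R^n$ and
$$F_{i+1}=\mathrm{cl}(F_i\cap X^t)\cap\mathrm{cl}(F_i\cap X^f).$$
Each point of $F_{i+1}$ lies in the frontier of $F_i\cap X^t$ or of $F_i\cap X^f$. So the dimensions drop, and $F_n$ is finite.

For $i<n$ let $V_i^t$ be the open set where $d_{F_i\cap X^t}<d_{F_i\cap X^f}$, and let $V_i^f$ be given by the opposite strict inequality. Add the points of $F_n\cap X^t$ to $V_0^t$ and those of $F_n\cap X^f$ to $V_0^f$. A point of $F_i\setminus F_{i+1}$ lies in no $V_j^v$ with $j<i$, and it lies in the correct $V_i^v$. Hence:

(8) For each $i$, $V_i^t$ and $V_i^f$ are disjoint. Each $x$ lies in some $V_i^v$, and for the least such $i$, $v$ is the truth-value of $\varphi(x)$.

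By Theorem (6) these $2n$ sets are existential. As in (7), the parameters can be taken to be named. For a given list of $2n$ existential formulas, (8) is a first-order sentence. So $M^T$ can search until it finds a list $\varepsilon_i^v$ for which that sentence belongs to $T$.

On data $\sigma$, the machine finds the least $i$ such that some $\varepsilon_i^v(\bar c)$ has a proof from the entries of $\sigma$ with code at most $length(\sigma)$. It answers $v$. If there is no such $i$, or if both values of $v$ qualify, it answers $t$. An existential sentence is true in $\mathcal S$ exactly when it follows from some initial segment of a given environment for $\mathcal S$. So by (8) the answers converge correctly. They change only when $i$ first becomes defined or decreases, which happens at most $n$ times. ■

The rest of the paper proves Theorem (6). Fix a world.

(9) DEFINITION:

(a) $\mathcal T$ is the class of continuous functions $\mathbb R^n\to\mathbb R$, for all $n$, whose graphs are existential.

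(b) $\mathcal V$ is the class of sets $\{x:\exists w\ \tau(x,w)>0\}$, where $\tau\in\mathcal T$ and $w$ is a tuple.

(c) A *scale* is an increasing bijection $a:\mathbb R\to\mathbb R$ in $\mathcal T$ with $a(t)\ge t$ for $t\ge1$.

The class $\mathcal T$ contains the terms and the continuous semialgebraic functions, and is closed under composition. Members of $\mathcal V$ are open and existential. The class $\mathcal V$ is closed under finite unions and intersections, projections, and substitution of functions from $\mathcal T$.

Suppose that $\sigma\in\mathcal T$, and that $\tau$ is an existential continuous function on $\{\sigma>0\}$. Then $\max(0,\min(\sigma,\tau))$, extended by $0$, is in $\mathcal T$. So in defining members of $\mathcal V$ we may divide by a variable that is required to be positive.

Scales are closed under maximum and composition, and their inverses are in $\mathcal T$. By the monotonicity theorem, every existential function on a right half-line is eventually below a scale.

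(10) DEFINITION: A continuous definable $\varphi:\mathbb R^n\to\mathbb R$ is *listable* just in case $|\varphi|$ is bounded by a member of $\mathcal T$ and there is $\Phi\in\mathcal V$, $\Phi\subseteq\mathbb R^{n+2}$, such that for all $x$ and all $\eta>0$:
$$\varphi(x)\in\Phi_{x,\eta}\quad\text{and}\quad\lambda(\Phi_{x,\eta})\le\eta .$$
We call $\Phi$ a *list* for $\varphi$.

Thus a list offers boundedly many short intervals, one of which contains the true value. Theorem (6) follows from the next two lemmas.

(11) LEMMA: Every definable function $\mathbb R\to\mathbb R$ is eventually below a scale.

(12) LEMMA: Every continuous definable function $\mathbb R^n\to[0,1]$ is listable.

By adding a constant to the scale in (11), a nondecreasing definable function on $[1,\infty)$ can be bounded everywhere on its domain.

PROOF OF THEOREM (6) FROM LEMMAS (11) AND (12): We show by induction on $n$ that every definable open subset of $\mathbb R^n$ is in $\mathcal V$. For $n=1$ such a set is a finite union of open intervals. Assume the claim for $n$. We first show:

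(13) If $g:\mathbb R^n\to[0,1]$ is continuous and definable, then $\{(x,z,z'):z<g(x)<z'\}\in\mathcal V$.

Let $\Phi$ be a list for $g$. A *chain* at $(x,\eta)$ is an increasing sequence in $\Phi_{x,\eta}$ whose gaps exceed $\eta$. A chain has at most one point in each component, so there is a bound on the greatest length $p(x,\eta)$ of a chain.

The $j$th points of two longest chains differ by at most $\eta$, since otherwise the chains could be spliced into a longer one. Also, $g(x)$ is within $\eta$ of some point of any longest chain, since otherwise it could be inserted. So there is a least index $j(x,\eta)$ such that $g(x)$ is within $2\eta$ of the $j$th point of every longest chain.

By cell decomposition there are finitely many open cells $C\subseteq\mathbb R^n$, with dense union, and continuous definable $e_C:C\to(0,1]$, such that $(p,j)$ has a constant value $(p_C,j_C)$ for $x\in C$ and $0<\eta<e_C(x)$. Let $C_i$ be the projection of $C$ to the first $i$ coordinates. For $q\ge1$ put
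$$C[q]=\{x\in C:\ |x|<q,\ (x_1,\ldots,x_{i-1},x_i\pm1/q)\in C_i\text{ for all }i\text{ and both signs}\}.$$
These sets increase with $q$ and exhaust $C$. The closure of $C[q]$ is a compact subset of $C$, as one checks coordinate by coordinate from the continuity of the functions bounding the cell. By the induction hypothesis, the relation "$q>1$ and $x\in C[q]$" is in $\mathcal V$.

By (11) there is a scale $a$ such that, for all $q,r\ge1$ and each $C$:

- $e_C>1/a(q)$ on $C[q]$; and
- $|g(x)-g(x')|<1/r$ whenever $|x|<r$ and $|x-x'|<1/a(r)$.

Consequently $z<g(x)<z'$ holds iff there are $C$, numbers $q,r>1$, a point $x'\in C[q]$, a number $\eta$, and a chain $z_1,\ldots,z_{p_C}$ at $(x',\eta)$ such that
$$|x|<r,\qquad |x-x'|<\frac1{a(r)},\qquad 0<\eta<\min\Big(\frac1r,\frac1{a(q)}\Big),\qquad z+\frac3r<z_{j_C}<z'-\frac3r .$$
Indeed, the first three conditions give $|g(x)-z_{j_C}|<3/r$, and by density they can be met for every large $r$. This proves (13).

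Now let $U\subseteq\mathbb R^{n+1}$ be definable and open. Applying a semialgebraic homeomorphism $\mathbb R\to(0,1)$ in each coordinate, we may assume $U\subseteq(0,1)^{n+1}$. By Wilkie's covering theorem we may assume
$$U=\{(x,y):x\in C,\ g_1(x)<y<g_2(x)\},$$
where $C$ is an open cell and $g_1,g_2:C\to[0,1]$ are continuous. Let $d=d_{\mathbb R^n\setminus C}$. The functions $G_i=dg_i$, extended by $0$, are continuous on $\mathbb R^n$. The set $U$ is given by $y>0$ and $G_1(x)<y\,d(x)<G_2(x)$. These strict inequalities hold iff they are witnessed by upper and lower bounds on $G_1(x)$, $d(x)$ and $G_2(x)$. So $U\in\mathcal V$ by (13). ■

## 4 Lists

(14) LEMMA: The listable functions include $\mathcal T$. They are closed under sum, product, maximum, minimum, and substitution of members of $\mathcal T$ for variables. If a listable function is bounded below by a positive member of $\mathcal T$, then its reciprocal is listable.

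PROOF: The claims about $\mathcal T$ and substitution are immediate. For a binary operation, let $\tau\in\mathcal T$ bound both absolute values, and intersect both lists with $(-\tau-1,\tau+1)$. There the operation has a Lipschitz constant $L(x)\ge1$ with $L\in\mathcal T$. Apply the operation to all pairs of points from the lists at precision $\eta'$, and take the open $\eta'$-neighbourhood of the result. If the lists have at most $N$ components, this set has length at most $4N^2L(x)\eta'$. So put $\eta'=\eta/(4N^2L(x))$. For the reciprocal of $\varphi\ge\tau>0$, intersect the list with $(\tau/2,\infty)$ and argue in the same way. ■

We next need a substitute for the existential quantifier that preserves listability. A maximum may be attained at the tip of a very thin spike, whose height is hard to bound from finitely many points. We use instead the functional of Fan (1944), which gives little weight to thin spikes.

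(15) DEFINITION: Let $\varphi(x,y)$ be continuous and definable, where $y$ is a single variable. Then $K\varphi(x)$ is the unique $z$ such that
$$\lambda\{\varphi>z\}\le z\le\lambda\{\varphi\ge z\}.$$
Here and below, $\{\varphi>z\}$ abbreviates $\{y\in[0,1]:\varphi(x,y)>z\}$, and similarly for other relations.

Existence and uniqueness hold because $\lambda\{\varphi>z\}$ is nonincreasing and right-continuous in $z$, with left limit $\lambda\{\varphi\ge z\}$. The function $K\varphi$ is definable and has values in $[0,1]$. If $\psi\le\varphi+\epsilon$ with $\epsilon\ge0$, then $K\psi\le K\varphi+\epsilon$. So $K$ is monotone and $K\varphi$ is continuous. Moreover $K\varphi(x)>0$ iff $\varphi(x,y)>0$ for some $y\in[0,1]$, and in that case $K\varphi(x)\le\max_{y\in[0,1]}\varphi(x,y)$.

For $Y\subseteq\mathbb R$, let $\Sigma_N(Y)$ be the set of sums of $N$ differences of elements of $Y$. For each $\varphi$ as in (15) there is $N$ such that, for all $x$, $z$ and $\delta$:

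(16) If $\lambda\{\varphi>z\}\le\delta\le\lambda\{\varphi\ge z\}$, then $\delta\in\Sigma_N(\{\varphi=z\}\cup\{0,1\})$.

To see this, choose $y^*$ so that $\{\varphi>z\}\cup(\{\varphi=z\}\cap[0,y^*])$ has length $\delta$. This set has boundedly many components, and by continuity their endpoints lie in $\{\varphi=z\}\cup\{0,1\}$.

(17) LEMMA: If $\varphi$ is listable, then so is $K\varphi$.

PROOF: Let $\Phi$ be a list for $\varphi$, and take $N$ from (16). Suppressing $x$ and $\eta$, put
$$Y_z=\{y\in(0,1):z\in\Phi_{x,y,\eta}\}\cup(-\eta,\eta)\cup(1-\eta,1+\eta),\qquad S_z=\Sigma_N(Y_z).$$
The relation $\delta\in S_z$ is in $\mathcal V$, since one of the points summed can be expressed by $\delta$ and the others. The number of components of $Y_z$ is bounded, so $\lambda(S_z)\le B\,\lambda(Y_z)$ for a constant $B$. Let $L$ bound the number of components of $S_z$ and of $\{z:z+c\in S_z\}$, for all values of the parameters.

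Given $0<\rho\le1$, take $\eta=\rho^2/(8B)$. For $i=0,\ldots,L$ let $G_i=\{z:z+i\rho\in S_z\}$. Let $\Psi_{x,\rho}$ be the set of points at distance less than $(L+1)\rho$ from each of $G_0,\ldots,G_L$. This defines a relation in $\mathcal V$.

We check that $K\varphi(x)\in\Psi_{x,\rho}$. For $c\ge0$ let $z_c$ be the unique solution of
$$\lambda\{\varphi>z\}\le z+c\le\lambda\{\varphi\ge z\}.$$
Then $z_0=K\varphi(x)$ and $z_0-c\le z_c\le z_0$. By (16), $z_{i\rho}\in G_i$, as required.

We next bound the length of $\Psi_{x,\rho}$. Let $G=\bigcap_iG_i$. For $z\in G$, the set $S_z$ contains $L+1$ points spaced $\rho$ apart, two of which share a component. So $\lambda(S_z)\ge\rho$, and
$$\lambda\{y\in(0,1):z\in\Phi_{x,y,\eta}\}\ge\rho/B-4\eta\ge\rho/(2B).$$
By Fubini's theorem the integral of the left side over all $z$ is at most $\eta$. Hence $\lambda(G)\le\rho/4$.

Let $J$ be an interval contained in $\Psi_{x,\rho}$. Then $J\setminus G_i$ has at most $L+1$ components, each of length at most $2(L+1)\rho$. So $\lambda(J)\le2(L+1)^3\rho+\rho/4$. The number of components of $\Psi_{x,\rho}$ is bounded, so its length is at most a constant times $\rho$. Rescaling $\rho$ gives a list. ■

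(18) LEMMA: Every $X\in\mathcal V$ has the form $\{\mu>0\}$ for a listable $\mu\ge0$.

PROOF: Let $X=\{x:\exists w\in\mathbb R^m\ \tau(x,w)>0\}$, and let $w(y)$ be a semialgebraic homeomorphism of $(0,1)^m$ onto $\mathbb R^m$. Put
$$\varphi(x,y)=\max\big(0,\min(\tau(x,w(y)),y_1,1-y_1,\ldots,y_m,1-y_m)\big)$$
for $y\in(0,1)^m$, and $\varphi=0$ elsewhere. Then $\varphi\in\mathcal T$. Apply $K$ to each $y_i$ in turn, and use (17). ■

The next lemma is our source of scales.

(19) LEMMA: Let $Z\subseteq\mathbb R^2$ be in $\mathcal V$, and suppose that $\emptyset\ne Z_t\subseteq(0,\infty)$ for all large $t$. Then $\inf Z_t$ is eventually below a scale.

PROOF: Say that a function on a product of open intervals is *trapped* if its graph lies in an existential set with empty interior. We claim that if $\psi(x,y)$ is continuous, definable and trapped, with $y$ ranging over $\mathbb R$, then so is $(x,c)\mapsto K(c\psi)(x)$, for $0<c<1$.

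Let $E$ trap $\psi$, and put $Y(x,z)=\{y:(x,y,z)\in E\}\cup\{0,1\}$. Write $K(c\psi)(x)=cz$. Then $\lambda\{\psi>z\}\le cz\le\lambda\{\psi\ge z\}$, so $cz\in\Sigma_N(Y(x,z))$ by (16). This is an existential condition on $(x,c,z)$. Outside a definable set of pairs $(x,z)$ with empty interior, $z\ne0$ and $Y(x,z)$ is finite, so only finitely many $c$ satisfy the condition. It therefore defines a set with empty interior. The image of this set under $(x,c,z)\mapsto(x,c,cz)$ proves the claim.

Now let $Z=\{(t,u):\exists w\ \tau(t,u,w)>0\}$. Form $\varphi(t,y)$ as in the proof of (18) from $\min(\tau,1/(1+|u|))$, treating $(u,w)$ as the quantified tuple. The graph of $\varphi$ traps $\varphi$. Applying the claim to each coordinate of $y$ gives a trapped function $\mu(t,\bar c)$ such that, for all large $t$,
$$0<\mu(t,\bar c)\le\frac1{1+\inf Z_t}.$$

Choose $\bar c$ so that the corresponding planar section of the trapping set has empty interior. For large $t$, the fibre of this section has a fixed finite number $p$ of points, and $\mu(t,\bar c)$ has a fixed place among them. Asserting the existence of $p$ such points in increasing order defines $\mu(t,\bar c)$ existentially on a half-line. So its reciprocal is eventually below a scale. ■

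## 5 Rates of growth

(20) DEFINITION: A *cone* in $\mathbb R^k$ is a set
$$\Gamma(a,c)=\{x:\ x_1>c,\ x_{i+1}>a(x_i)\text{ for }1\le i<k\},$$
where $a$ is a scale and $c\ge1$. A statement holds *on a cone* if it holds throughout some cone.

Cones are connected members of $\mathcal V$, and the intersection of two cones contains a third. Lemma (11) amounts to saying that every definable subset of $\mathbb R^2$ contains a cone or misses one. We approach it through the following.

(21) LEMMA: Let $k\ge1$.

(a) Every subset of $\mathbb R^k$ in $\mathcal V$ contains a cone or is disjoint from a cone.

(b) If $\varphi:\mathbb R^k\to\mathbb R$ is listable, then $\varphi>0$ on a cone or $\varphi<1$ on a cone.

For $k=1$ both parts follow from o-minimality. The proof is by induction and occupies the section. *Fix $k\ge2$, and assume (21) in all dimensions below $k$.* We derive (b) first and then (a).

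(22) LEMMA: Let $1\le n<k$, and let $Z\subseteq\mathbb R^{n+1}$ be in $\mathcal V$. Suppose that, for $x$ on a cone, $\emptyset\ne Z_x\subseteq(0,\infty)$ and $\sup Z_x\le2\inf Z_x$. Then for some scale $a$, $\sup Z_x\le a(x_n)$ on a cone.

PROOF: We use induction on $n$. The case $n=1$ follows from (19). Let $n>1$, write $x=(x_1,x')$, and put $h(x)=\sup Z_x$. Consider only cones on which the hypothesis holds.

A *peak* in a cone $\Gamma$ over $x'$ is a triple $p<q<r$, with $(p,x'),(q,x'),(r,x')\in\Gamma$, such that some element of $Z_{q,x'}$ exceeds twice some element of $Z_{p,x'}$ and twice some element of $Z_{r,x'}$. At a peak, $h(q,x')$ exceeds both $h(p,x')$ and $h(r,x')$. Call peaks *separate* if their intervals $[p,r]$ are disjoint. The number of separate peaks over $x'$ is bounded independently of $x'$. Choose $\Gamma$ so that the maximum $m$ of this number is as small as possible.

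Suppose that $m>0$. Consider the set of $(x_1,x')\in\Gamma$ such that $x_1$ lies to the left of $m$ separate peaks in $\Gamma$ over $x'$, and the corresponding set with "right" for "left." These two sets are disjoint members of $\mathcal V$. By (21)a in dimension $n$, one of them misses a cone $\Gamma'\subseteq\Gamma$. By minimality, $\Gamma'$ has $m$ separate peaks over some $x'$. But the section of $\Gamma'$ over $x'$ is an open interval, so it has points on both sides of these peaks. This is a contradiction.

So $\Gamma=\Gamma(b,c)$ has no peaks. On a smaller cone we have $c+1<x_1<b^{-1}(x_2)-1$, and therefore
$$h(x)\le2\max\big(h(c+1,x'),\ h(b^{-1}(x_2)-1,x')\big).$$
The induction hypothesis applies to both terms on the right. ■

(23) LEMMA: Let $Y\subseteq\mathbb R^{k-1}\times(1,\infty)$ be in $\mathcal V$. Either $Y$ misses a cone, or for all $x$ in some cone of $\mathbb R^{k-1}$ the fibre $Y_x$ contains an interval $[u,2u]$.

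PROOF: Let $N$ bound the number of components of $Y_x$. Let $p(x)$ be the greatest $p\le N+1$ for which $Y_x$ contains $u_1,\ldots,u_p$ with $u_{i+1}>2u_i$. Each set $\{x:p(x)\ge j\}$ is in $\mathcal V$, so $p(x)$ has a constant value $p$ on a cone.

If $p=0$, the first alternative holds. If $p=N+1$, two of the $u_i$ share a component and the second holds. Otherwise let $Z_x$ be the set of last terms of such sequences of length $p$. By maximality, $\sup Y_x\le2\inf Z_x$ on the cone. So (22) applies and gives the first alternative. ■

PROOF OF LEMMA (21)b: Let $\Phi$ be a list for $\varphi(x,u)$, where $x\in\mathbb R^{k-1}$. Put
$$P_x=\{(u,z):u>1,\ z\in\Phi_{x,u,1/u}\}.$$
There is $N$, independent of $x$, with the following property. After deleting at most $N$ points from $(1,\infty)$, the part of $P_x$ over each remaining interval is a union of at most $N$ disjoint open bands with $C^1$ lower edges.

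Let $B=4(N+2)$. A *flat arc* is a maximal interval, possibly a point, on which a given lower edge $\beta$ satisfies $|\beta'(v)|\le B/v^2$. The total number of flat arcs has a bound $L$ independent of $x$. Fix $u_0>(B+2)(L+2)$. For each of the $L+1$ numbers $c=i/(L+2)$, $1\le i\le L+1$, put
$$Y^c=\{(x,u):u>u_0,\ (u,c)\in P_x\}.$$

Suppose that $[u,2u]\subseteq Y^c_x$. Over some subinterval of length $u/(N+2)$, the segment at height $c$ lies in a single band. The lower edge $\beta$ of that band stays in $[c-1/u,c]$ there. By the mean value theorem, some $v$ in the subinterval has $|\beta'(v)|\le(N+2)/u^2\le B/v^2$. So at a point $v>u_0$ of a flat arc, $\beta(v)$ is within $1/u_0$ of $c$.

Beyond $u_0$, an edge varies by at most $B/u_0$ along a flat arc. By the choice of $u_0$, one flat arc cannot serve two of the numbers $c$. Hence for every $x$ there is $c$ such that $Y^c_x$ contains no interval $[u,2u]$. By (23), some $Y^c$ misses a cone, which we may take inside $\{u>u_0\}$. On this cone $\varphi\ne c$. By connectedness, either $\varphi>c>0$ throughout it or $\varphi<c<1$ throughout it. ■

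Part (a) requires two more lemmas. The first bounds a listable function by its values along one side of a cone.

(24) LEMMA: Let $2\le n\le k$, let $\varphi:\mathbb R^n\to\mathbb R$ be listable, and let $\Gamma$ be a cone. There is a unary $\alpha\in\mathcal T$, either constant or tending to $+\infty$, with the following property. For $x$ on a cone, the point $x^*=(\alpha(x_2),x_2,\ldots,x_n)$ lies in $\Gamma$, and $\varphi(x)\le\varphi(x^*)+1$.

PROOF: We begin with an observation. Let $u$ be continuous, and monotone between at most $N$ break points. Suppose that $u(t+1)>u(t)$ for all $t$ in an interval $I$. Then $u(t)\le u(t')$ whenever $t,t'\in I$ and $t+N+1\le t'$. Indeed, $u$ is monotone, hence nondecreasing, on one of the intervals $[t'-j-1,t'-j]$ with $0\le j\le N$. That interval contains $t+m$ for an integer $m\ge0$, and
$$u(t)\le u(t+m)\le u(t'-j)\le u(t').$$

Write $x=(x_1,x')$, and apply (21)b to $x_n\big(\varphi(x_1+1,x')-\varphi(x_1,x')\big)$. We obtain a cone $\Gamma(a,c)\subseteq\Gamma$ on which one of two things happens.

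In the first case, $\varphi$ increases under unit steps in $x_1$. Take $\alpha(x_2)=a^{-1}(x_2)-1$. The observation gives $\varphi(x)\le\varphi(x^*)$ on a smaller cone.

In the second case, $\varphi-x_1/x_n$ decreases under unit steps in $x_1$. Take $\alpha=c+1$. The mirror image of the observation gives $\varphi(x)\le\varphi(x^*)+x_1/x_n\le\varphi(x^*)+1$ on a smaller cone. ■

The next lemma is the central step. It yields an existential rate of convergence for a function whose limit is not yet known to be listable. The limit is eliminated by comparing increments at neighbouring values of the parameters.

(25) LEMMA: Let $2\le n\le k$. Let $f(x,s)$, with $x\in\mathbb R^{n-1}$, be listable, nondecreasing in $s$, and have values in $[0,1]$. Put $g(x)=\lim_{s\to\infty}f(x,s)$ and
$$r(x,s)=g(x)-f(x,s)+1/s .$$
Then for some scale $a$, $r(x,s)\le1/a^{-1}(s)$ on a cone.

PROOF: Only $s\ge1$ matters, and we make functions total by substituting $\max(s,1)$ for $s$. Put
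$$D(x,s)=r(x,s)-r(x,2s)=f(x,2s)-f(x,s)+\frac1{2s}.$$
Then $D$ is listable, and
$$\frac1{2s}\le D(x,s)\le2,\qquad r(x,s)=\sum_{j\ge0}D(x,2^js)\le2 .$$
By (14), quotients of values of $D$ are listable. We use induction on $n$.

Let $n=2$, and write $t$ for $x$. We record two consequences of (21)b.

(26) (a) Suppose that $\varphi(t,s)$ is listable and that, for each large $t$, $\varphi(t,s)\ge1$ for all large $s$. Then $\varphi>0$ on a cone.

(b) If $\rho(s)$ is listable and tends to $0$, then for some scale $b$, eventually $\rho(s)\le1/b^{-1}(s)$.

For (a), the alternative that $\varphi<1$ on a cone is excluded. For (b), apply (a) to $2-t\rho(s)$.

Let $R(t,s)=D(t+1,s)/D(t,s)$. By o-minimality, $\lim_{s\to\infty}R(t,s)$ is either infinite for all large $t$ or finite for all large $t$.

*Case 1: the limit is infinite for all large $t$.* Apply (21)b to $s\,(R(t,2s)-R(t,s))$. If this were below $1$ on a cone, then $R(t,2^js)$ would be bounded in $j$ there. So $R(t,2s)>R(t,s)$ on a cone $\Gamma$. Shrinking $\Gamma$ and using (26)a, we may assume that $R(t,s)>t$ and $R(t,\cdot)\to\infty$ for all $(t,s)\in\Gamma$. On $\Gamma$,
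$$r(t,s)=\sum_{j\ge0}\frac{D(t+1,2^js)}{R(t,2^js)}\le\frac{2}{R(t,s)} .$$

Lemma (24), applied to $-R$ and $\Gamma$, gives $R(t,s)\ge R(\alpha(s),s)-1$ on a cone, with $(\alpha(s),s)\in\Gamma$. Whether $\alpha$ is constant or tends to infinity, the choice of $\Gamma$ ensures that $R(\alpha(s),s)\to\infty$. By (26)b applied to its reciprocal, eventually $R(\alpha(s),s)\ge b^{-1}(s)$ for a scale $b$. So $r(t,s)\le2/(b^{-1}(s)-1)$ on a cone, which suffices.

*Case 2: the limit is finite for all $t\ge t_0$.* The set of $t$ for which $D(t,s)/D(t_0,s)$ stays bounded as $s\to\infty$ is definable. It contains $t_0,t_0+1,t_0+2,\ldots$, so it contains all large $t$.

The function $\rho(s)=r(t_0,s)$ is listable, since $g(t_0)$ may be used as a parameter. By (26)b there is a scale $b$ with $b^{-1}(s)\le\rho(s)^{-1/2}$ for large $s$. By (26)a, $D(t,s)<b^{-1}(s)D(t_0,s)$ on a cone. Writing $\rho_j=\rho(2^js)$, we obtain on a cone
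$$r(t,s)\le\sum_{j\ge0}\frac{\rho_j-\rho_{j+1}}{\sqrt{\rho_j}}\le2\sqrt{\rho(s)}\le\frac2{b^{-1}(s)} .$$
This settles $n=2$.

Now let $n>2$. Put $Q(x,s)=D(x,2s)/D(x,s)$, so that $Q\ge1/(8s)$. Apply (24) to $s^2Q$. With $x^*=(\alpha(x_2),x_2,\ldots,x_{n-1})$, we have on some cone $\Gamma(a,c)$
$$Q(x,s)\le Q(x^*,s)+s^{-2}\le(1+8/s)\,Q(x^*,s).$$
For $(x,s)$ in this cone, write $s=2^js_0$ with $a(x_{n-1})<s_0\le2a(x_{n-1})$. Multiplying the last inequality at $s_0,2s_0,\ldots,2^{j-1}s_0$ gives
$$\frac{D(x,s)}{D(x^*,s)}\le e^{16}\,\frac{D(x,s_0)}{D(x^*,s_0)}\le8e^{16}a(x_{n-1}).$$
Summing over $s,2s,4s,\ldots$ gives $r(x,s)\le8e^{16}a(x_{n-1})\,r(x^*,s)$.

The function $f(x^*,s)$ has $n-1$ variables. So by induction $r(x^*,s)\le1/b^{-1}(s)$ on a cone, for some scale $b$. On a smaller cone we also have $8e^{16}a(x_{n-1})\le b^{-1}(s)^{1/2}$. There $r(x,s)\le b^{-1}(s)^{-1/2}$, which suffices. ■

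PROOF OF LEMMA (21)a: Let $X\subseteq\mathbb R^k$ be in $\mathcal V$. By (18) there is a listable $\nu(x,v)\ge0$ that is positive exactly when $0<v<1$ and $(x,1/v)\in X$. Apply $K$ in the variable $v$, and put
$$f(x,s)=K(\max(s,1)\,\nu)(x).$$
By (17), $f$ is listable. It is nondecreasing in $s$, and for $s\ge1$ it lies between $\lambda\{\nu>1/s\}$ and $\lambda\{\nu>0\}$. So its limit is $g(x)=\lambda\{\nu>0\}$.

By (25) there is a scale $a$ such that, on a cone, $g(x)-f(x,s)\le\epsil$, where $\epsilon=1/a^{-1}(s)\ge1/s$. We claim that on this cone:

(27) $\lambda\{0<\nu<s^{-2}\}\le2\epsilon$.

If $f(x,s)<\epsilon$, then $g(x)<2\epsilon$, and (27) is clear. Otherwise, with $z=f(x,s)$, Definition (15) gives
$$\lambda\{\nu\ge s^{-2}\}\ge\lambda\{s\nu\ge z\}\ge z\ge g(x)-\epsilon,$$
and (27) follows again.

Apply (21)b to $\varphi(x,u)=a(16u)^2\,\nu(x,1/\max(u,1))$. If $\varphi>0$ on a cone, then $X$ contains that cone. Otherwise $\varphi<1$ on a cone $\Gamma$. Take $\Gamma$ small enough that (27) holds at $(x,a(16u))$ whenever $(x,u)\in\Gamma$.

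Suppose that $[u,2u]\subseteq(X\cap\Gamma)_x$. Then $0<\nu(x,v)<a(16u)^{-2}$ for all $v\in[1/(2u),1/u]$, an interval of length $1/(2u)$. But (27) bounds this length by $1/(8u)$. So no fibre of $X\cap\Gamma$ contains an interval $[u,2u]$. By (23), $X\cap\Gamma$ misses a cone, and hence so does $X$. ■

This completes the induction, and with it the proof of Lemma (21).

## 6 Passage to the limit

It remains to show that the functions in Lemma (12) can be reached from listable ones by limits, and then to remove the limits.

(28) DEFINITION: $\mathcal C_0$ is the class of listable functions. A function $g$ is in $\mathcal C_{j+1}$ just in case, for some $f\in\mathcal C_j$, $f(x,s)\to g(x)$ as $s\to\infty$, uniformly on bounded sets. $\mathcal C$ is the union of the $\mathcal C_j$.

The classes $\mathcal C_j$ increase with $j$ and consist of continuous definable functions. By (14) and induction, each is closed under sum, product, maximum, minimum, and substitution from $\mathcal T$.

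(29) LEMMA: Every continuous definable function $\mathbb R^n\to[0,1]$ belongs to $\mathcal C$.

PROOF: We first show that if $f\in\mathcal C$ has values in $[0,1]$, then $\max_{y\in[0,1]}f(x,y)$ is in $\mathcal C$. Let $f\in\mathcal C_0$ and $s\ge1$. The number $z=s\,K(f/s)(x)$ satisfies $z\le\max_yf(x,y)$ and $\lambda\{f>z\}\le1/s$. By uniform continuity it tends to the maximum, uniformly for bounded $x$. So the maximum is in $\mathcal C_1$, by (17). For $f\in\mathcal C_{j+1}$, truncate the approximating function to $[0,1]$ and use induction, since maxima commute with uniform limits. Passing to $1-f$ and iterating, we may also minimize such functions over compact boxes.

Let $\mathcal Z$ be the class of zero sets of members of $\mathcal C$, and let $\mathcal D$ be the class of projections of members of $\mathcal Z$. If $A$ is the zero set of $f\in\mathcal C$, then
$$d_A(x)=\lim_{s\to\infty}\ \min_{|v|\le1}\ \min\big(1,\ |v|+|sf(x+v)|\big).$$
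If $X=\{x:\exists w\ (x,w)\in A\}$, then
$$d_X(x)=\lim_{s\to\infty}\ \min_{|w|\le1}\ d_A(x,sw).$$
Both limits are monotone, so by Dini's theorem they are uniform on bounded sets. Thus every $X\in\mathcal D$ has $d_X\in\mathcal C$ and $\mathrm{cl}\,X\in\mathcal Z$.

The class $\mathcal D$ is closed under finite unions and intersections, projections, and substitution from $\mathcal T$. It contains the complement of every member of $\mathcal Z$, since $f\ne0$ iff $\exists u\ (uf-1=0)$. It also contains the sets defined by atomic formulas.

We show by induction on dimension that $\mathcal D$ is closed under complement. Let $X\ne\emptyset$ be the projection of $A\in\mathcal Z$, as above. The set
$$H=\{(x,s):\exists w\ (|w|\le|s|\wedge(x,w)\in A)\}$$
is the zero set of $\min_{|w|\le1}d_A(x,sw)$, so $H\in\mathcal Z$. Hence
$$W=\{(x,\epsilon):x\in\mathrm{cl}\,X,\ \epsilon>0,\ (x,1/\epsilon)\notin H\}$$
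is in $\mathcal D$, and $Y=\{x:(x,0)\in\mathrm{cl}\,W\}$ is in $\mathcal Z$. Clearly $\mathrm{cl}\,X\setminus X\subseteq Y\subseteq\mathrm{cl}\,X$.

Partition $\mathrm{cl}\,X$ into cells, compatibly with $X$, so that $m(x)=\min\{|w|:(x,w)\in A\}$ is continuous on each cell contained in $X$. Suppose that $x\in X$ lies in the frontier of no cell. Then a neighbourhood of $x$ in $\mathrm{cl}\,X$ lies in the cell of $x$, and $m$ is bounded near $x$. So $x\notin Y$. Thus $Y$ is covered by the frontiers of $X$ and of the cells, and $\dim Y<\dim X$. The complement of $X$ is
$$(\mathbb R^n\setminus\mathrm{cl}\,X)\ \cup\ \big(Y\setminus(X\cap Y)\big),$$
which is in $\mathcal D$ by the induction hypothesis for $X\cap Y$.

It follows that $\mathcal D$ contains every definable set. Now let $g:\mathbb R^n\to[0,1]$ be continuous and definable, and let $E=\{(x,y):y\ge g(x)\}$. Then $d_E\in\mathcal C$, and
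$$g(x)=\lim_{s\to\infty}\ \min_{y\in[0,1]}\ \min\big(1,\ y+|s|\,d_E(x,y)\big).$$
By Dini's theorem again, $g\in\mathcal C$. ■

PROOF OF LEMMA (11): By the monotonicity theorem it suffices to treat a continuous definable $h\ge1$. Put
$$g(t,z)=\min\big(1,\ h(t)/\max(z,1)\big).$$
By (29) there is a listable $\varphi$ such that
$$g(t,z)=\lim_{s_1\to\infty}\cdots\lim_{s_j\to\infty}\varphi(t,z,s_1,\ldots,s_j).$$
By (21)b, applied to $3\varphi-1$, either $\varphi>1/3$ on a cone or $\varphi<2/3$ on a cone. Taking the limits in turn, starting with $s_j$, we find that $g\ge1/3$ on a cone of $\mathbb R^2$ or $g\le2/3$ on such a cone. The former is impossible, since $g(t,z)\to0$ as $z\to\infty$. So there is a scale $a$ such that, for large $t$, $z>a(t)$ implies $z>h(t)$. Hence $h(t)\le a(t)$ for large $t$. ■

PROOF OF LEMMA (12): By (29) it suffices to show that $\mathcal C_1=\mathcal C_0$. Let $f$ have a list $\Phi$, and let $f(x,s)\to g(x)$ uniformly on bounded sets. By (11) there is a scale $a$ such that, whenever $r\ge1$, $|x|\le r$ and $s\ge a(r)$,
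$$|g(x)|\le a(r)\quad\text{and}\quad|f(x,s)-g(x)|<1/r .$$
Thus $|g|$ is bounded by a member of $\mathcal T$.

Given $x$ and $\eta>0$, put $r=1+|x|+1/\eta$, and let $\Psi_{x,\eta}$ be the open $\eta$-neighbourhood of $\Phi_{x,a(r),\eta}$. Then $\Psi\in\mathcal V$ and $g(x)\in\Psi_{x,\eta}$. If $N$ bounds the number of components of the fibres of $\Phi$, then $\lambda(\Psi_{x,\eta})\le(2N+1)\eta$. Rescaling $\eta$ gives a list for $g$. ■

Theorems (6) and (5) are thereby established.

## 7 References

*A transexponential o-minimal structure* (2026). Preprint, arXiv:2612.33644.

Charbonnel, J.-Y. (1991). Sur certains sous-ensembles de l'espace euclidien, *Annales de l'Institut Fourier* 41:679–717.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.

Fan, K. (1944). Entfernung zweier zufälligen Größen und die Konvergenz nach Wahrscheinlichkeit, *Mathematische Zeitschrift* 49:681–683.

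Gabrielov, A. (1996). Complements of subanalytic sets and existential formulas for analytic functions, *Inventiones Mathematicae* 125:1–12.

Goncharov, S., Harizanov, V., Laskowski, M., Lempp, S. & McCoy, C. (2003). Trivial, strongly minimal theories are model complete after naming constants, *Proceedings of the American Mathematical Society* 131:3901–3912.

Karpinski, M. & Macintyre, A. (1999). A generalization of Wilkie's theorem of the complement, and an application to Pfaffian closure, *Selecta Mathematica* 5:507–516.

Kelly, K. (1996). *The Logic of Reliable Inquiry*, Oxford University Press, New York.

Lion, J.-M. & Speissegger, P. (2010). The theorem of the complement for nested sub-Pfaffian sets, *Duke Mathematical Journal* 155:35–90.

Miller, D. J. (2010). Characterizing decidability in a quasianalytic setting, arXiv:1008.2789.

Osherson, D., Stob, M. & Weinstein, S. (1989). A universal inductive inference machine, Technical Report MS-CIS-89-44, University of Pennsylvania.

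Putnam, H. (1965). Trial and error predicates and the solution to a problem of Mostowski, *Journal of Symbolic Logic* 30:49–57.

Rolin, J.-P., Servi, T. & Speissegger, P. (2024). Multisummability for generalized power series, *Canadian Journal of Mathematics* 76:458–494.

Rolin, J.-P., Speissegger, P. & Wilkie, A. J. (2003). Quasianalytic Denjoy–Carleman classes and o-minimality, *Journal of the American Mathematical Society* 16:751–777.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the American Mathematical Society* 9:1051–1094.

Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures, *Selecta Mathematica* 5:397–421.

Wilkie, A. J. (2005). Covering definable open sets by open cells, in Edmundo, M., Richardson, D. & Wilkie, A. J. (eds.), *O-minimal Structures: Lisbon 2003*, Cuvillier, Göttingen.
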